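# THE CONTINUOUS NEWTON'S METHOD BEYOND ITS SINGULARITIES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION.

Let $F:\mathbb R^n\to\mathbb R^n$ be smooth (of class $C^\infty$). The damped Newton's method with step size $\delta>0$ iterates the map
$$N_\delta(z)=z-\delta F'(z)^{-1}F(z).$$
Neuberger [8] describes the continuous Newton's method in two ways. One is the initial value problem
$$z(0)=x,\qquad z'(t)=-F'(z(t))^{-1}F(z(t)).\tag{1}$$
The other is to fix $T>0$, form $x_m=N_{T/m}^m(x)$, and take the limit of $x_1,x_2,\dots$ if there is one. The two agree when (1) has a solution on $[0,T]$. Often, however, the solution reaches a point where $F'$ is singular at a finite time $\tau(x)$, while the iteration goes on. What do the $x_m$ do when $T>\tau(x)$?

Take $F(z)=3z^4+4z^3-12z^2+13$, whose real zeros are $-1$ and a number near $-2.62$. Every solution of (1) with $x>0$ ends at $z=1$, where $F=8$. One might expect a finely damped method to be stuck there too. In fact, as $\delta\to0$, the fraction of any bounded interval of positive starting values that is attracted to $-1$ tends to $2/3$. The fraction attracted to the other zero tends to $1/3$.

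Here is the reason in outline. The iterates bounce back and forth across the singular set. When one of them falls within a distance of order $\delta$ of that set, the next step has a length $|s|$ of order one and points almost along the kernel of $F'$. Since $s$ is inversely proportional to the distance, evenly spread iterates produce steps distributed like $ds/s^2$. A long step needs an unlikely event, but the bounces are frequent enough that long steps survive in the limit.

This note constructs a Markov process $Z$ that follows (1) and restarts from the singular set by such jumps. The results are these.

- For every smooth $F$ and every random starting point with a density, the damped Newton's method converges in law to $Z$, up to the lifetime of $Z$ (Theorem 1).
- For polynomial maps of given degree $d\ge2$ in any dimension, outside a proper algebraic subset, the lifetime is infinite from almost every start. For these maps and each $T$, the sequence $x_m$ *diverges* for almost every $x$ with $\tau(x)<T$, yet it converges in distribution when $x$ has a density (Theorems 2, 3 and 4).
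- For polynomials in one variable with a real zero and with $FF''\ne0$ at each real critical point, the limiting share of each domain of attraction is given by an explicit linear system (Theorem 5).

The discrete and continuous methods are compared in [9] and [11]. For complex polynomials almost every solution of (1) reaches a root, so the present question does not arise. The way solutions end at a singular hypersurface is described in [10]. Smale [12] continues them by reversing the sign of the field, and Kratzer [7] studies step size controls that make the iteration converge to the singular point. Near such a point the damped method resembles Boole's map $y\mapsto y-1/y$, whose ergodic theory and limit laws are treated in [1] and [13].

The closest results in spirit are those of Dolgopyat and Wright [3], who obtain Markov chains from slowly leaking expanding interval maps, and of Drivas, Mailybaev and Raibekas [4], who obtain random continuations past a point singularity from a random regularization. Here the singularity is a hypersurface, the limit returns to it infinitely often in bounded time, and no noise is added to the iteration. I know of no earlier identification of this limit. Building a process from a Poisson family of excursions is an idea of Itô [5].

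## 2. A RANDOM CONTINUATION OF THE FLOW.

Put
$$D=\det F',\qquad W=-\operatorname{adj}(F')F,\qquad \Delta=\nabla D\cdot W.$$
Equation (1) is $z'=W/D$ on $\{D\ne0\}$. Denote its flow by $\varphi_t$ and the forward lifetime of the solution from $z$ by $\tau(z)$, with $\tau(z)=0$ if $D(z)=0$. Along a solution,
$$F(\varphi_t z)=e^{-t}F(z),\qquad (D^2)'=2\Delta.\tag{2}$$
Call $\Sigma=\{D=0,\ \Delta<0\}$ the set of *traps*. It is a smooth hypersurface. At each of its points $W$ is transverse to $\Sigma$ and spans the kernel of $F'$.

Let $U$ consist of $\Sigma$ and all $z$ whose solution tends in finite time to a point $\pi(z)$ of $\Sigma$. On $\Sigma$ put $\pi(z)=z$. Define on $U$
$$u=(\operatorname{sgn}D)\sqrt{2\tau},\qquad \Psi=(u,\pi).$$
The following is the familiar normal form for such singularities (compare [10]).

**Lemma 1.** *The set $U$ is open, and $\Psi$ is a diffeomorphism of $U$ onto an open subset of $\mathbb R\times\Sigma$. The coordinate field $K=\partial/\partial u$ equals $-uW/D$ off $\Sigma$ and spans the kernel of $F'$ on $\Sigma$.*

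*Proof.* Near a trap choose coordinates $(r,y)$ in which $W=\partial/\partial r$ and $\Sigma=\{r=0\}$. Since $\partial D/\partial r<0$, nearby solutions run into $\Sigma$, with $\pi=y$ and $\tau=-\int_0^rD(r',y)\,dr'$. This is $r^2$ times a smooth positive function, so $(u,\pi)$ are local coordinates and $K$ is a nonzero multiple of $W$. From $\tau'=-1$ we get $u'=-1/u$. The flow carries these conclusions to all of $U$, and backward uniqueness makes $\Psi$ injective. □

On $U\setminus\Sigma$ we therefore have
$$N_\delta(z)=z+sK(z),\qquad s=-\delta/u(z).\tag{3}$$
Let $G_0$ be the open set of all pairs $(z,s)$ with $z\in U$ and $z+sK(z)\in U$. Regard $\pi$ as a map into $\mathbb R^n$. Taylor's formula gives a smooth $A=(A_1,A_2)$ on $G_0$ with
$$\Psi(z+sK(z))=\Psi(z)+(s,0)+s^2A(z,s).\tag{4}$$
Since $\tau=u^2/2$, there is also a smooth $\Gamma$ on $G_0$ with
$$(\pi,\tau)(z+sK(z))=(\pi,\tau)(z)+(0,su(z))+s^2\Gamma(z,s).\tag{5}$$

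Let $\Pi$ be a Poisson point process on $(0,\infty)\times(\mathbb R\setminus\{0\})$ with intensity $d\ell\,ds/s^2$. Call its points *marks*. Almost surely their first coordinates are distinct and dense, and $\sum s^2$ is finite over each bounded range of $\ell$. We will use the compensation formula [2, Section O.5]: for nonnegative predictable $f$,
$$\mathbf E\sum_{(\ell,s)\in\Pi}f(\ell,s)=\mathbf E\iint f(\ell,s)\,d\ell\,\frac{ds}{s^2}.$$

For $x\in U$ define a right-continuous path $H=(Y,\theta)$, with values and left limits in $\Sigma\times\mathbb R$, by
$$H(\ell)=(\pi(x),\tau(x))+\sum_{(\ell',s)\in\Pi,\ \ell'\le\ell}s^2\,\Gamma(Y(\ell'-),s).\tag{6}$$
The *landing point* of a mark $(\ell,s)$ is
$$w=Y(\ell-)+sK(Y(\ell-)).$$
By (5), the mark moves $Y$ to $\pi(w)$ and advances the clock $\theta$ by $\tau(w)$.

Equation (6) is solved path by path. On a short interval, discard the marks with $|s|\le\epsilon$. Since $\Gamma$ is locally Lipschitz and $\sum s^2$ is small, Gronwall's inequality shows that the resulting finite recursions converge uniformly as $\epsilon\to0$. It also gives uniqueness. The solution continues until either $Y$ fails to stay in a compact subset of $\Sigma$, or a mark lands outside $U$. Such a mark is the last one used, and it too advances the clock by $\tau(w)$, which may be infinite.

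Now set $Z(t)=\varphi_t(x)$ for $t<\tau(x)$. For each mark used, add the *excursion*
$$Z(\theta(\ell-)+t)=\varphi_t(w)\qquad(0\le t<\tau(w)).$$
The *lifetime* of $Z$ is $\zeta=\tau(x)+\sum\tau(w)$. The excursion intervals are disjoint and fill $[\tau(x),\zeta)$ up to a null set. The remaining times have the form $\theta(\ell)$, and there we put $Z=Y(\ell)$. If $x\notin U$, let $Z$ be the solution of (1) and let $\zeta=\tau(x)$. The independent increments of $\Pi$ make $Z$ a Markov process. Write $\mathbf P_x$ for its law.

Finally, put
$$b(z,s)=\nabla u(z)\cdot\operatorname{adj}(I+sK'(z))K(z),\qquad G=\{(z,s)\in G_0:b(z,s)\ne0\}.$$
The function $b$ is a polynomial in $s$ with $b(z,0)=1$. By the compensation formula, almost surely every mark that lands in $U$ has $(Y(\ell-),s)\in G$.

## 3. THE STATISTICS OF THE STEPS.

Write $N=N_\delta$, $z_k=N^k(x)$, $u_k=u(z_k)$ and $s_k=-\delta/u_k$, all regarded as functions of $x$. Fix a smooth $\beta:G\to[0,\infty)$ with compact sublevel sets. Define the *cost* of the first $k$ steps by
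$$c_k(x)=k\delta+\beta(x,0)+\max_{j<k}\beta(z_j,s_j)+\sum_{j<k}s_j^2$$
if $x\in U$ and each $(z_j,s_j)$ with $j<k$ is defined and lies in $G$. An empty maximum is $0$. Otherwise put $c_k(x)=\infty$.

The cost increases with $k$ and is locally Lipschitz on the open set where it is finite. The sets $\{c_k\le M\}$ are compact, because the relations $s_ju_j=-\delta$ persist in limits. On such a set $z_0,\dots,z_k$ lie in a compact subset of $U$ that depends only on $M$. Constants in this section never depend on $k$ or $\delta$.

**Lemma 2.** *For each $M$ there is a $C$ such that the following holds for all small $\delta$. If $c_k(x)\le M$, $v\in\mathbb R^n$ and $v_j=(N^j)'(x)v$, then*
$$\max_{j\le k}|v_j|+\sum_{j<k}|s_j'(x)v|\le C|v_k|,\tag{7}$$
$$\big|\big(\log|\det(N^k)'|\big)'(x)v\big|\le C\delta^{-1/2}|v_k|.\tag{8}$$

*Proof.* Consider one step $(z,s)$ with $\beta(z,s)\le M$, and a vector $v$ at $z$. Put $q=s^2/\delta$ and $\xi=\nabla u\cdot v$. The derivative of $s$ along $v$ is $\sigma=q\xi$, and the image of $v$ is
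$$v_+=(I+sK')v+\sigma K.$$
Use the norm $\|v\|=|\xi|+|\pi'(z)v|$, which is uniformly equivalent to $|v|$ on compact subsets of $U$. We claim that
$$\|v\|+\tfrac12|\sigma|\le(1+Cs^2)\|v_+\|.\tag{9}$$

Differentiate (4). Because $\xi$ and $\sigma$ have the same sign,
$$\|v_+\|\ge(1-Cs^2)\|v\|+(1-C|s|)|\sigma|.$$
This proves (9) when $|s|\le\eta$, for some $\eta=\eta(M)>0$.

Suppose that $|s|>\eta$. The matrix
$$\begin{pmatrix}I+sK'&K\\ \nabla u^{\mathsf T}&0\end{pmatrix}$$
has determinant $-b$, so its inverse is bounded. It sends $(v,\sigma)$ to $(v_+,\xi)$, and $|\xi|\le\delta|\sigma|/\eta^2$. Hence $|v|+|\sigma|\le C|v_+|$ for small $\delta$, and (9) holds with a larger $C$.

Since $\prod_{j<k}(1+Cs_j^2)\le e^{CM}$, iterating (9) gives (7).

Next, $\det N'(z)=a+qb$, where $a=\det(I+sK')$. We have $|a+qb|\ge c(1+q)$ with $c>0$. Indeed, for small $|s|$ both $a$ and $b$ are near $1$, and otherwise $q$ is large and $|b|$ is bounded below. The derivatives of $a$ and $b$ are $O(|s|)$ in $z$ and $O(1)$ in $s$. The derivative of $q$ along $v$ has modulus $2\sqrt{q/\delta}\,|\sigma|$. So the derivative of $\log|\det N'|$ along $v$ has modulus at most
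$$C\big(|s||v|+\delta^{-1/2}|\sigma|\big).$$
Sum over the steps, using (7) and $\sum|s_j|\le(k\sum s_j^2)^{1/2}\le M\delta^{-1/2}$. This gives (8). □

The next lemma moves the end of an orbit while hardly changing its past. It uses the device of [8, Theorem 2], applied to $N^k$ in place of $F$.

**Lemma 3.** *For each $M$ there are $C$ and $r_0>0$ such that, for small $\delta$ and all $k$, the flow $g_r$ of the field $((N^k)'(x))^{-1}K(z_k)$ is defined on $\{c_k\le M\}$ for $|r|\le r_0$. There it satisfies*
$$u_k(g_rx)=u_k(x)+r,\qquad |\log\det g_r'(x)|\le C|r|\delta^{-1/2},$$
$$|g_rx-x|+|c_k(g_rx)-c_k(x)|+\sum_{j<k}|s_j(g_rx)-s_j(x)|\le C|r|.$$

*Proof.* By (7) the field is smooth on $\{c_k<M+1\}$, and the last inequality holds as long as the flow line exists. For $C|r|\le1/2$ the line thus stays in the compact set $\{c_k\le M+1/2\}$, so it does exist. The map $N^k$ carries $g_r$ to the flow of $K$, which adds $r$ to $u$ and has Jacobian $e^{O(|r|)}$. The chain rule and (8) now give the bound on $\det g_r'$. □

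Fix $\epsilon>0$. When $c_k<\infty$, call step $k$ *long* if $|u_k|<\delta/\epsilon$, and *short* otherwise. Thus short steps are those with $|s_k|\le\epsilon$. Define
$$\nu_M(E)=\sum_k\operatorname{vol}\{c_k\le M,\ u_k\in E\},\qquad Q_M(x)=\sum_{k\text{ short},\ c_k\le M}s_k^2.$$

**Lemma 4.** *Given $M$ and $R\ge1$, for small $\delta$ and all Borel sets $E\subset[-R\sqrt\delta,R\sqrt\delta]$,*
$$\nu_M(E)\le C(M,R)\,|E|/\delta.\tag{10}$$
*Moreover, $\int Q_M\,dx\to0$ as $\delta$ and $\epsilon$ both tend to $0$.*

*Proof.* Let $J=[\delta,2\delta]$. A step with $u_k\in J$ adds at least $1/4$ to the cost. Hence
$$\nu_{M+1}(J)\le(4M+5)\operatorname{vol}\{c_0\le M+1\}.$$
For $|r|\le(R+2)\sqrt\delta$, Lemma 3 gives
$$\nu_M(E\cap(J-r))\le C\,\nu_{M+1}((E+r)\cap J).$$
For other $r$ the left side vanishes. Integrating in $r$ gives $\delta\,\nu_M(E)\le C|E|\,\nu_{M+1}(J)$, which proves (10).

The integral of $Q_M$ is the integral of $\delta^2/u^2$ against $\nu_M$ over $|u|\ge\delta/\epsilon$. Split it at $|u|=\sqrt\delta$ and $|u|=R\sqrt\delta$. Since $k\delta\le c_k$, the total mass of $\nu_M$ is at most $C(M)/\delta$. Therefore
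$$\int Q_M\,dx\le2C(M,1)\,\epsilon+2C(M,R)\sqrt\delta+C(M)/R^2.$$
As $R$ is arbitrary, the assertion follows. □

Now start from a random point $X$ with density $\rho$. Let $k_1<k_2<\cdots$ be the long steps, and put $\omega_i=\epsilon u_{k_i}/\delta$, so that $s_{k_i}=-\epsilon/\omega_i$. Take $\Lambda$ uniform on $[M,M+1]$ and $\omega_1^*,\omega_2^*,\dots$ uniform on $(-1,1)$, all independent of each other and of $X$. Put $\tilde\omega_i=\omega_i$ if $k_i$ exists and $c_{k_i}\le\Lambda$, and put $\tilde\omega_i=\omega_i^*$ otherwise.

**Lemma 5.** *For fixed $\epsilon$, $M$ and $i$, the vector $(X,\tilde\omega_1,\dots,\tilde\omega_i)$ converges in distribution to $(X,\omega_1^*,\dots,\omega_i^*)$ as $\delta\to0$.*

*Proof.* By induction on $i$, it is enough to show that
$$\mathbf E\big[f(X,\tilde\omega_1,\dots,\tilde\omega_{i-1})\,\chi(\tilde\omega_i)\big]\to0\tag{11}$$
when $f$ is bounded and Lipschitz and $\chi$ is continuous on $[-1,1]$ with integral zero. By approximation in $L^1$ we may suppose that $\rho$ is bounded and Lipschitz.

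Where $c_k<\infty$ and exactly $i-1$ of the steps before $k$ are long, define
$$f_k(x)=\rho(x)f(x,\omega_1,\dots,\omega_{i-1})\,\mathbf P(\Lambda\ge c_k(x)).$$
Elsewhere put $f_k=0$. The event on which $\omega_i^*$ is substituted contributes nothing to (11). So the expectation equals $\int\chi\,d\mu_\delta$, where
$$\mu_\delta(E)=\sum_k\int_{\{\epsilon u_k/\delta\in E\}}f_k\,dx\qquad(E\subset(-1,1)).$$
By (10), the signed measures $\mu_\delta$ have uniformly bounded densities.

Suppose that $E$ and $E+t$ lie in $(-1,1)$. In the $k$th term of $\mu_\delta(E+t)$ change variables by $g_r$, with $r=t\delta/\epsilon$. This is legitimate because $g_r(\{c_k\le M+2\})$ contains $\{c_k\le M+1\}$, outside of which $f_k=0$. The new integral is over $\{c_k\le M+2,\ \epsilon u_k/\delta\in E\}$. There Lemma 3 gives
$$|f_k(g_rx)\det g_r'(x)-f_k(x)|\le C\sqrt\delta,$$
unless an earlier step changes from long to short or the reverse. In that case the difference is still bounded.

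Such a change requires $\big||s_j|-\epsilon\big|\le C\delta$ for some $j$ with $c_j\le M+2$. This confines $u_j$ to a set of length $O(\delta^2)$. By (10), all the $x$ concerned lie in a single set of volume $O(\delta)$.

Each $x$ has at most $1+(M+2)/\epsilon^2$ long steps $k$ with $c_k\le M+2$, and only $x$ in the compact set $\{c_0\le M+2\}$ contribute. Summing over $k$, we find
$$|\mu_\delta(E+t)-\mu_\delta(E)|\le C\sqrt\delta.$$
Every weak-\* limit of the densities is therefore constant, and (11) follows. □

## 4. TWO LIMIT RESULTS.

**Theorem 1.** *Suppose that $F$ is smooth, that $X$ has a density, and that $Z$ is built from $X$ and an independent $\Pi$. Let $\delta_j\to0$. Then on an extension of the probability space there are random points $X_j$, each with the law of $X$, such that $X_j\to X$ in probability and, for every $T\ge0$,*
$$N_{\delta_j}^{\lfloor T/\delta_j\rfloor}(X_j)\to Z(T)\quad\text{in probability on the event }\{T<\zeta\}.$$
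*In particular, if $\zeta=\infty$ almost surely, then the finite-dimensional distributions of $t\mapsto N_\delta^{\lfloor t/\delta\rfloor}(X)$ converge to those of $Z$.*

It is part of the assertion that the probability that $T<\zeta$ and the iterate is undefined tends to zero.

*Proof.* We first match the long steps with the marks. For an integer $p$ put $\epsilon=1/p$, and list the marks with $|s|>\epsilon$ in order as $(\ell_i,S_i)$. The $S_i$ are independent with density $\epsilon/(2s^2)$, which is also the density of $-\epsilon/\omega_i^*$.

Apply Lemma 5 with $M=p$, together with the Skorokhod representation and transfer theorems [6]. For all sufficiently small $\delta$ we can couple a copy $z_0$ of $X$ to $(X,\Pi)$ so that, with probability at least $1-1/p$,
$$|z_0-X|\le\frac1p,\qquad |s_{k_i}-S_i|\le\frac1{p^3}\ \text{ whenever }i\le p^2,\ k_i\text{ exists and }c_{k_i}\le p.\tag{12}$$
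Let $p=p(\delta_j)\to\infty$ so slowly that this is possible and $\delta_jp\to0$. Take the copies $X_j=z_0$ to be conditionally independent given $(X,\Pi)$.

By Lemma 4, every subsequence has a further subsequence along which, almost surely, (12) eventually holds and $Q_M(X_j)\to0$ for each integer $M$. It suffices to prove almost sure convergence along such a subsequence. Fix an outcome with these properties.

Suppose that $X\in U$, and let $(\ell^*,s^*)$ be a mark used by $Z$, with landing point $w^*$. We claim that there are indices $k^*$ with
$$k^*\delta\to\theta(\ell^*-),\qquad z_{k^*+1}\to w^*.\tag{13}$$

Let $\mathcal K$ be the closure of the set of points $\Psi^{-1}(\lambda u(w),\pi(w))$, where $0\le\lambda\le1$ and $w$ is either $X$ or the landing point of a mark before $\ell^*$. It is a compact subset of $U$, because $Y([0,\ell^*))$ is relatively compact in $\Sigma$ and only finitely many of these marks exceed a given size. Likewise
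$$\mathcal C=(\mathcal K\times\{0\})\cup\{(Y(\ell-),s):(\ell,s)\in\Pi,\ \ell<\ell^*\}$$
is compact in $G$. Choose a compact neighborhood $\mathcal C'$ of $\mathcal C$ in $G$, and an integer
$$M>1+2\max_{\mathcal C'}\beta+\theta(\ell^*-)+\sum_{\ell<\ell^*}s^2.$$

Eventually $p\ge M$ and $\ell^*=\ell_{i^*}$ for some $i^*\le p^2$, since $i^*/p^2\le\sum_{\ell\le\ell^*}\min(s^2,p^{-2})\to0$. Put $\ell_0=0$, and let $\gamma_i$ be the sum of $s^2$ over the marks strictly between $\ell_{i-1}$ and $\ell_i$. Then $\sum_{i\le i^*}\gamma_i\to0$.

Let $i(k)$ be the number of long steps before step $k$, and put
$$H_k=(\pi(z_k),\,k\delta+\tau(z_k)),\qquad e_k=|H_k-H(\ell_{i(k)})|.$$
Because $s_ku_k=-\delta$, formula (5) gives the exact counterpart of (6):
$$H_{k+1}=H_k+s_k^2\,\Gamma(z_k,s_k).$$

Assume inductively that $i(k)<i^*$, and that $c_j\le M$ and $(z_j,s_j)\in\mathcal C'$ for all steps $j<k$. A short step gives $e_{j+1}\le e_j+Cs_j^2$. If step $j$ is the $i$th long step, then
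$$|z_j-Y(\ell_i-)|\le C(e_j+\gamma_i+\delta p).\tag{14}$$
With (12), this yields
$$e_{j+1}\le(1+CS_i^2)(e_j+C\gamma_i)+CS_i^2\,\delta p+Cp^{-3}.$$
Consequently
$$\max_{j\le k}e_j\le C\Big(Q_M+\sum_{i\le i^*}\gamma_i+\delta p+\frac1p\Big)=o(1).$$
Here and below, $o(1)$ is uniform in $k$. It follows that $k\delta\le\theta(\ell^*-)+o(1)$. Also $\sum_{j<k}s_j^2\le\sum_{\ell<\ell^*}s^2+o(1)$. Thus $c_k\le M$.

Let $w$ be the landing point of the mark at $\ell_{i(k)}$, or $X$ if $i(k)=0$. By (12) and (14), the current run of short steps began within $o(1)$ of $w$. In a short step $u_{j+1}=u_j+s_j(1+s_jA_1)$, and the sign of $s_j$ is opposite to that of $u_j$. So $u_{j+1}$ either lies between $0$ and $u_j$ or has modulus at most $2\epsilon$. Hence $u_k$ is within $o(1)$ of the segment from $0$ to $u(w)$. Also $\pi(z_k)$ is within $e_k$ of $\pi(w)$. Therefore $z_k$ is within $o(1)$ of $\mathcal K$.

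If step $k$ is short, it follows that $(z_k,s_k)\in\mathcal C'$. If it is the $i$th long step and $i<i^*$, then (12) and (14) apply to it and give the same conclusion. The induction thus continues to the $i^*$th long step, which must occur because $k\delta\le M$. Call its index $k^*$. The bound on $e_{k^*}$, together with (12) and (14), gives (13).

Ordinary convergence of Euler's method now gives the desired limit whenever $T<\tau(X)$ or $T$ is interior to an excursion interval. When $X\in U$, the other times before $\zeta$ form a set $\tau(X)+\mathcal N$, where $\mathcal N$ is a null set determined by $\pi(X)$ and $\Pi$. By Lemma 1, the conditional law of $\tau(X)$ given these is absolutely continuous. So a fixed $T$ lies in that set with probability zero. □

The convergence cannot be improved to convergence at individual starting points.

**Theorem 2.** *Suppose that $F$ is smooth and $T>0$. For almost every $x\in U$ with $\tau(x)<T$ and $\mathbf P_x(\zeta>T)>0$, the sequence $x_m=N_{T/m}^m(x)$ does not converge.*

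*Proof.* Suppose that it converges to $f(x)$ on a set of such points having finite positive measure. Let $X$ be uniform on this set, and apply Theorem 1 with $\delta_m=T/m$. Since $X_m$ has the law of $X$, the difference $N_{T/m}^m(X_m)-f(X_m)$ tends to zero in probability. By Lusin's theorem, so does $f(X_m)-f(X)$. Hence $Z(T)=f(X)$ almost surely on $\{T<\zeta\}$. This event has positive probability, and on it $T$ is almost surely interior to an excursion interval.

But flow maps are injective. Given $X$, $Y(\ell-)$ and $\theta(\ell-)$, at most one $s$ satisfies
$$\varphi_{T-\theta(\ell-)}\big(Y(\ell-)+sK(Y(\ell-))\big)=f(X).$$
By the compensation formula, almost surely no mark has this value, a contradiction. □

## 5. POLYNOMIAL SYSTEMS.

The lifetime $\zeta$ could be finite because $Z$ escapes to infinity or approaches a degenerate singular point, such as a cusp. We now exclude both for most polynomial maps.

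Let $F$ have degree $d\ge2$, and let $\hat F(a,z)=a^dF(z/a)$ be its homogenization. Write $\hat F'$ for the derivative in $z$, and $\hat D=\det\hat F'$. Call $F$ *admissible* if the following hold.

(a) $\hat F(0,z)\ne0$ for $z\ne0$.

(b) The set $B=\{D=\Delta=0\}$ has dimension at most $n-2$ (is empty if $n=1$).

(c) If $(a,z)\ne0$, $v\ne0$ and $\hat F'(a,z)v=0$, then the polynomial $r\mapsto\hat D(a,z+rv)$ is not identically zero.

**Theorem 3.** *Suppose that $F$ is admissible. Then $\mathbf P_x(\zeta=\infty)=1$ for almost every $x$. For each $T>0$, the sequence $x_m$ diverges for almost every $x$ with $\tau(x)<T$, and it converges in distribution to $Z(T)$ whenever the starting point has a density.*

*Proof.* By (b), the cone over $F(B)$ is semialgebraic of dimension less than $n$. So a nonzero homogeneous polynomial $P$, of degree $\alpha$ say, vanishes on $F(B)$. Put $h=P\circ F$. By (c) we have $D\not\equiv0$, and hence $h\not\equiv0$. By (2),
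$$h(\varphi_tz)=e^{-\alpha t}h(z).$$
Write $\langle z\rangle=(1+|z|^2)^{1/2}$. By (a), $1+|F(z)|$ is comparable to $\langle z\rangle^d$.

First, *if $h(w)D(w)\ne0$ and $\tau(w)<\infty$, then $w\in U$.* The solution from $w$ stays in a compact set on which $h\ne0$, and $D\to0$ along it. Since this compact set misses $B$, the function $\Delta$ is eventually bounded away from zero along the solution. By (2) it must be negative. The solution therefore has a limit point in $\Sigma$, so it enters the open set $U$.

In view of this and Theorems 1 and 2, it remains to show that $\zeta=\infty$ almost surely when $x\in U$ and $h(x)\ne0$. We need two inequalities. In both, $y\in\Sigma$ and $w=y+sK(y)$.

Put $\psi=\log(1+|F|^2)$. The first inequality is
$$\int(\psi(w)-\psi(y))^+\frac{ds}{s^2}\le C\int\min(\tau(w),1)\frac{ds}{s^2},\tag{15}$$
with $C$ independent of $y$. Both sides scale alike when $K(y)$ is rescaled. So write $w=y+r\langle y\rangle v$, with $v$ a unit vector in the kernel of $F'(y)$, and integrate against $dr/r^2$.

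We have $\psi(z)=2d\log\langle z\rangle+O(1)$, $\psi''(z)=O(\langle z\rangle^{-2})$ and $\psi'(y)v=0$. Hence $\psi(w)-\psi(y)\le C\log(1+r^2)$, and the left side of (15) is bounded above.

Put $e=n(d-1)$. The degree of $\Delta$ is at most $2e$, and $\langle z\rangle\le C\langle w\rangle$ along the solution from $w$. So (2) gives $\tau(w)\ge cD(w)^2\langle w\rangle^{-2e}$. For $|r|\le1$ this implies
$$\tau(w)\ge c\,\hat D\big(1/\langle y\rangle,\ y/\langle y\rangle+rv\big)^2.$$
The triples $(a,z,v)$ with $|(a,z)|=|v|=1$ and $\hat F'(a,z)v=0$ form a compact set. By (c), the right side of (15) is therefore bounded below by a positive constant. This proves (15).

The second inequality is that, if $h(y)\ne0$, then
$$\int\log\left|\frac{h(w)}{h(y)}\right|\frac{ds}{s^2}\ge0.\tag{16}$$
Factor $h(w)/h(y)=\prod_j(1-\lambda_js)$ over $\mathbb C$. This polynomial has no linear term, since $F'(y)K(y)=0$. So the integral converges absolutely, with a uniform bound for $y$ in a compact subset of $\Sigma\setminus\{h=0\}$. Pairing $s$ with $-s$ shows that it equals
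$$\sum_j\int_0^\infty\log|1-\lambda_j^2s^2|\,\frac{ds}{s^2}=\sum_j|\operatorname{Im}\lambda_j|\int_0^\infty\log(1+s^2)\,\frac{ds}{s^2}.$$
For imaginary $\lambda_j$ the last identity is a change of scale, and the general case follows by analytic continuation and continuity. This proves (16).

Let $I(\ell)$ and $L(\ell)$ be the sums, over the marks up to $\ell$, of $(\psi(w)-\psi(y))^+$ and $\log|h(w)/h(y)|$, respectively. Here $y$ is the value of $Y$ just before the mark. Both $h(w)$ and $D(w)$ are nonzero polynomials in $s$ when $h(y)\ne0$. So, almost surely, any such mark that lands outside $U$ has $\tau(w)=\infty$.

Fix $t>\tau(x)$ and $M>0$. Let $\sigma$ be the first $\ell$ at which $I\ge M$, $L\le-M$ or $\theta\ge t$. Since $Y$ has finite variation and moves only by jumps, before $\sigma$ we have
$$\psi(Y)\le\psi(x)+I,\qquad \log|h(Y)|=\log|h(x)|+L-\alpha\theta.\tag{17}$$
These relations keep $Y$ in a fixed compact subset of $\Sigma\setminus\{h=0\}$. Thus the construction does not end before $\sigma$.

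On that compact set the right side of (15) is bounded below, while
$$\sum_{\ell\le\sigma}\min(\tau(w),1)\le t+1.$$
The compensation formula gives $\mathbf E\sigma<\infty$. With (15) and (16) it then gives
$$\mathbf EI(\sigma)\le C(t+1),\qquad \mathbf EL(\sigma)\ge0.$$
Since $\log|h|\le C+\alpha\psi$, applying (17) just before $\sigma$ and adding the last jump yields
$$L(\sigma)\le C+\alpha\big(t+\psi(x)+I(\sigma)\big)-\log|h(x)|.$$
So the positive part of $L(\sigma)$ has expectation bounded independently of $M$. Because $\mathbf EL(\sigma)\ge0$, so does the negative part.

The probability that $I(\sigma)\ge M$ or $L(\sigma)\le-M$ is therefore $O(1/M)$. In every other case $\zeta\ge t$. Let $M\to\infty$ and then $t\to\infty$. □

**Theorem 4.** *For $n\ge1$ and $d\ge2$, the maps of degree $d$ that are not admissible lie in a proper algebraic subset of the space of coefficients.*

*Proof.* We count dimensions over $\mathbb C$. Condition (a) holds when the resultant of the leading forms is nonzero.

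For (b), regard $D$ and $\Delta$ as polynomials in the 2-jet of $F$ at a point. The determinant $D$ is irreducible. It does not divide $\Delta$, as the map $(1+z_1^2,z_2,\dots,z_n)$ shows at the origin. So for each $z$ the condition $z\in B$ has codimension two. Hence $\dim B\le n-2$ for generic $F$.

For (c) we use Waterhouse's theorem [14] that the pairs of $k\times k$ matrices with $\det(A_0+rA_1)\equiv0$ have codimension $k+1$. We also use the fact that the codimension of an algebraic cone is at least the codimension of its intersection with a linear subspace, measured in that subspace. Below, $f_j$ and $g_j$ range over $\mathbb C^n$.

Suppose that $a=1$. The pairs $(z,[v])$ form a family of dimension $2n-1$. Fix one, and take $z=0$, $v=e_1$. The condition $F'(0)e_1=0$ has codimension $n$. Within it consider the subspace of maps
$$F=z_1^2f_1+\sum_{j\ge2}z_j(f_j+z_1g_j).$$
Here $D(re_1)=2r\det(f_1,f_2+rg_2,\dots,f_n+rg_n)$. This vanishes identically only if $f_1=0$ or the pencil induced on $\mathbb C^n/\mathbb Cf_1$ is singular. Each case has codimension at least $n$. The total codimension is at least $2n>2n-1$.

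Suppose that $a=0$. By (a) and Euler's identity, $z$ and $v$ are independent. The pairs $([z],[v])$ form a family of dimension $2n-2$. Take $z=e_2$, $v=e_1$. The kernel condition again has codimension $n$. Within it consider the leading forms
$$z_2^{d-2}\Big(z_1^2f_1+z_2^2f_2+\sum_{j\ge3}z_j(z_2f_j+z_1g_j)\Big).$$
Along the line, the determinant is $2dr\det(f_1,f_2,f_3+rg_3,\dots,f_n+rg_n)$. It vanishes identically only if $f_1,f_2$ are dependent or a pencil of size $n-2$ is singular. Each case has codimension at least $n-1$. The total is at least $2n-1>2n-2$.

In both cases a generic $F$ has no offending pair. □

## 6. DOMAINS OF ATTRACTION IN ONE VARIABLE.

A real polynomial $F$ of degree at least two is admissible exactly when $FF''\ne0$ at each real zero of $F'$. The local maxima of $|F|$ then divide the line into open intervals $I_1,\dots,I_k$. Each $I_i$ contains one local minimum $p_i$ of $|F|$, which is either a simple root or a trap. Every solution of (1) in $I_i$ tends to $p_i$. Put
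$$q_{ij}=\int_{I_j}\frac{dw}{(w-p_i)^2}\qquad(j\ne i).$$

**Theorem 5.** *Suppose that $F$ is an admissible polynomial in one variable and that $p$ is a real root of $F$. Let $\mu_1,\dots,\mu_k$ be the unique numbers such that $\mu_i=1$ if $p_i=p$, $\mu_i=0$ if $p_i$ is another root, and*
$$\sum_{j\ne i}q_{ij}(\mu_j-\mu_i)=0\quad\text{if }p_i\text{ is a trap}.$$
*If $E\subset I_i$ has finite positive measure, then the fraction of $E$ attracted to $p$ by $N_\delta$ tends to $\mu_i$ as $\delta\to0$. The fraction attracted to no root tends to zero.*

*Proof.* From a trap $p_i$, marks land in $I_j$ at rate $|K(p_i)|q_{ij}$. So the successive distinct intervals visited by $Z$ form a finite Markov chain with transition probabilities proportional to the $q_{ij}$. The intervals containing roots are absorbing. Since every $q_{ij}$ is positive, absorption is certain, and the stated system uniquely determines the absorption probabilities. Thus, for $X$ uniform on $E$, we have $Z(t)\to p$ with probability $\mu_i$.

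Choose an open interval $J$ centered at $p$ on which $(F/F')'$ lies between $1/2$ and $3/2$. For all $\delta\le1$ the map $N_\delta$ contracts $J$ toward $p$. By Theorems 1 and 3, the lower limit of the fraction attracted to $p$ is at least $\mathbf P(Z(T)\in J)$ for every $T$. It is therefore at least $\mu_i$. These lower bounds sum to one over the roots, so each is the limit. □

In the example of the introduction the intervals are $(-\infty,-2)$, $(-2,0)$ and $(0,\infty)$, and the only trap is $1$. The two rates are
$$\int_{-\infty}^{-2}\frac{dw}{(w-1)^2}=\frac13,\qquad\int_{-2}^{0}\frac{dw}{(w-1)^2}=\frac23.$$
The same shares occur in every interval of positive starting values, however short. Here damping mixes the domains of attraction ever more finely.

## 7. TWO PROBLEMS.

Neither of the following is settled by this note.

**Problem 1.** *Let $n\ge2$. For which admissible $F$ with a real zero does $Z$ almost surely converge to a zero, from almost every starting point?*

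**Problem 2.** *Let $F$ be admissible and $T>0$. Is it true for almost every fixed $x$ that the empirical distribution of $x_1,\dots,x_m$ tends to the law of $Z(T)$ under $\mathbf P_x$?*
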